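\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dft}{def}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Sharp Depth Rates for the Optimal Training Error of\\ Orthogonal Deep Feedforward Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An orthogonal deep feedforward network (OrthDFN) is $1$-Lipschitz, so its training error is at least the value of convex $1$-Lipschitz regression. We determine how fast the gap between the two optimal values closes with the depth $L$, for a fixed set of $m$ distinct inputs in $\R^d$ with labels in $\R^k$. For networks with an affine output layer and hidden width at least $2m+k$, the gap is $O(L^{-2/3})$ with ReLU or leaky ReLU. It is $O(L^{-4/3})$ with the absolute value, and with MaxMin at even width. The constants are polynomial in $m$ and in the aspect ratio of the inputs, and the networks are obtained from one convex program followed by linear algebra. Both exponents are sharp whenever $d,k\ge2$: a single set of fifteen samples gives matching lower bounds at every width, even when orthogonality is relaxed to spectral norm at most one. When $\min\{d,k\}=1$, the sharp worst-case rate for ReLU and leaky ReLU is $L^{-1}$, and the gap for MaxMin is exponentially small. The fifteen samples also give $1$-Lipschitz data that no network with weights of spectral norm at most one and coordinatewise $1$-Lipschitz activations can interpolate.
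\end{abstract}

\noindent\textbf{Keywords:} Stiefel manifold, Orthogonal deep feedforward networks, Global optimality, Lipschitz regression, Depth complexity

\smallskip
\noindent\textbf{MSC Classification:} 68T07, 90C26, 41A25, 52C25, 15B10

\section{Introduction}\label{sec:intro}

Placing the weight matrices of a deep network on Stiefel manifolds is an established form of regularization \cite{huang,li}. With a $1$-Lipschitz activation it makes the whole network $1$-Lipschitz, and so it limits how well data can be fitted. This paper measures that limitation as a function of the depth.

Let $x_1,\dots,x_m\in\R^d$ be distinct inputs, $m\ge2$, with labels $y_1,\dots,y_m\in\R^k$. A network of depth $L$ is a map
\begin{equation}\label{eq:net}
F(x)=W_L\,\sigma\big(\cdots\sigma(W_1x+b_1)\cdots\big)+b_L .
\end{equation}
It is an OrthDFN if each $W_l$ has orthonormal rows or orthonormal columns. For a fixed hidden width $n$, the optimal training error is
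\begin{equation}\label{eq:train}
E_L=\inf\Big\{\frac1m\sum_{i=1}^m\|F(x_i)-y_i\|^2:\ F\text{ is an OrthDFN of depth $L$ and hidden width $n$}\Big\}.
\end{equation}
The activation acts entrywise by
\[
\sigma(u)=\max\{u,\alpha u\},\qquad \alpha\in[-1,1).
\]
This covers ReLU ($\alpha=0$), leaky ReLU ($0<\alpha<1$) and the absolute value ($\alpha=-1$). The last case also covers the MaxMin activation, that is, GroupSort with groups of size two; see Remark~\ref{rem:maxmin}.

\subsection{Motivation and Related Work}

Wang and Xu \cite{wangxu} designed two splitting methods for training OrthDFNs with ReLU or leaky ReLU. For one of them, they proved that all accumulation points are KKT points of a regularized reformulation. Such a guarantee does not say what the global optimum is, how to approach it, or how much is gained by adding layers.

These questions are tied to the expressiveness of networks whose weights have spectral norm at most one. Anil, Lucas and Grosse \cite{anil} showed that such a scalar network with a monotone activation is affine if its gradient has norm one almost everywhere. They proposed GroupSort as a remedy and asked whether it is universal in the Euclidean setting. Neumayer et al.\ \cite{neumayer} proposed learnable spline activations for the same purpose. Universality was established recently. Goujon \cite{goujon} proved that ReLU networks with this norm constraint are dense in the $1$-Lipschitz maps, and Murari, Furuya and Sch\"onlieb \cite{murari} treated vector-valued residual, MaxMin and spline networks. Depth bounds are the subject of the preprint \cite{depth}, which also converts several layer types into one another at equal depth. We know these three preprints only in part, and no proof below uses them.

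Since ReLU and MaxMin are both universal, density cannot distinguish them, and the comparison has to be made through rates. To our knowledge, the exponents $2/3$ and $4/3$ obtained here are new, as is their dependence on whether $\min\{d,k\}=1$. We claim no novelty for density itself or for the elementary $L^{-1}$ lower bound for $|x|$, which is included for completeness.

Several ideas come from other areas. Linear interpolation of squared distances is the leapfrog motion of discrete geometry \cite{alexander,bezdek}; our rates depend on a correction to this path. Many small projections losing little length is the Zeno effect \cite{misra}. Tracking Gram matrices in the presence of a small auxiliary component is familiar from quantum state conversion \cite{belovs}. Our hard instance is related to the simplex with flaps of Belk and Connelly \cite{belk}. The fourth root in its analysis is the loss caused by two steps of facial reduction \cite{sturm,connelly}.

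\subsection{Problem Reformulation}\label{sec:reform}

Consider the convex program
\begin{equation}\label{eq:convex}
E_\infty=\min_{v_1,\dots,v_m\in\R^k}\ \frac1m\sum_{i=1}^m\|v_i-y_i\|^2
\quad\text{s.t.}\quad \|v_i-v_j\|\le\|x_i-x_j\|\ \text{ for all } i,j .
\end{equation}
The outputs of any OrthDFN are feasible, so $E_L\ge E_\infty$. Let $(v_i)$ solve \eqref{eq:convex}, let $\bar y$ be the mean label, and put $s_Y^2=\frac1m\sum_i\|y_i-\bar y\|^2$. Suppose that a network admissible in \eqref{eq:train} satisfies $F(x_i)=(1-\eps)v_i$ for all $i$, where $0<\eps\le1$. Adding $\eps\bar y$ to $b_L$ and using convexity of the loss gives
\begin{equation}\label{eq:reduce}
0\le E_L-E_\infty\le\eps s_Y^2 .
\end{equation}
Upper bounds thus reduce to interpolating $1$-Lipschitz data after shrinking the labels by the factor $1-\eps$.

The model of \cite{wangxu} also applies $\sigma$ to the output. If the labels are nonnegative, as one-hot labels are, we may take $v_i\ge0$, because passing to positive parts preserves feasibility and does not increase the loss. The last activation then fixes $(1-\eps)v_i+\eps\bar y$. Hence \eqref{eq:reduce}, and all our upper bounds on $E_L$, hold for that model with nonnegative labels. Our lower bounds cover it as well.

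\subsection{Contributions}

Table~\ref{tab:rates} lists the rates. The results are as follows.

\begin{itemize}
\item \textbf{Global Training Guarantee:} For every data set and every width $n\ge2m+k$, we construct OrthDFNs with gap $O(L^{-2/3})$ if $\alpha>-1$ and $O(L^{-4/3})$ if $\alpha=-1$, with polynomial constants (Theorem~\ref{th:upper}). The same exponents hold for uniform approximation of piecewise isometries (Corollary~\ref{cor:uniform}).

\item \textbf{Matching Lower Bounds:} If $d,k\ge2$, neither exponent can be improved at any width (Theorem~\ref{th:lower}). In the worst case, accuracy $\eps$ therefore takes depth of order $\eps^{-3/2}$ with ReLU and $\eps^{-3/4}$ with MaxMin. On the same samples, arbitrary coordinatewise $1$-Lipschitz activations leave an error of order at least $L^{-4}$.

\item \textbf{The Remaining Dimensions:} If $\min\{d,k\}=1$ and $n\ge2m+k$, the rates improve to $O(L^{-1})$ and $O(e^{-cL})$ (Theorem~\ref{th:regular}). The first of these is sharp.
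\end{itemize}

\begin{table}[htbp]
\centering
\caption{Decay of $E_L-E_\infty$ for fixed data and width $n\ge2m+k$. A rate marked $\Theta$ is an upper bound for every data set and a lower bound, at all widths, for some data set.}\label{tab:rates}
\begin{tabular}{lcc}
\toprule
Activation & $\min\{d,k\}=1$ & $\min\{d,k\}\ge2$\\
\midrule
ReLU, leaky ReLU & $\Theta(L^{-1})$ & $\Theta(L^{-2/3})$\\
Absolute value, MaxMin ($n$ even) & $O(e^{-cL})$ & $\Theta(L^{-4/3})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Organization}

Section~\ref{sec:frame} describes how one layer acts on the samples and presents the construction. Section~\ref{sec:conv} proves the upper bounds and Section~\ref{sec:sharp} the lower bounds. Section~\ref{sec:concl} concludes.

\subsection{Notation and Terminology}

Vector norms are Euclidean, $\|W\|_2$ is the spectral norm, and $u_+=\max\{u,0\}$ is taken entrywise. We write $X=[x_1,\dots,x_m]$, $Y=[y_1,\dots,y_m]$, and
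\[
\cH=\{\xi\in\R^m:1_m^\T\xi=0\},\qquad
\Delta=\frac{\min_{i\ne j}\|x_i-x_j\|}{\max_{i,j}\|x_i-x_j\|},\qquad
\beta=\begin{cases}2/3,&\alpha>-1,\\ 4/3,&\alpha=-1.\end{cases}
\]
All quadratic forms, and all inequalities between them, are understood for $\xi\in\cH$. The \emph{slack matrix} $R\in\R^{m\times m}$ has entries
\[
R_{ij}=\tfrac12\big(\|x_i-x_j\|^2-\|y_i-y_j\|^2\big).
\]
The data are \emph{$1$-Lipschitz} if all $R_{ij}\ge0$, and a pair $i\ne j$ is \emph{tight} if $R_{ij}=0$. With $\varphi_i=\frac12(\|x_i\|^2-\|y_i\|^2)$, expanding the squares gives
\begin{equation}\label{eq:R}
(R\xi)_i=\varphi^\T\xi-\ip{x_i}{X\xi}+\ip{y_i}{Y\xi},\qquad
\xi^\T R\xi=\|Y\xi\|^2-\|X\xi\|^2 .
\end{equation}
The symbol $C_\alpha$ denotes constants that depend only on $\alpha$.

\section{Layer Operations and Algorithm Framework}\label{sec:frame}

In this section and the next, the hidden width is a fixed $n\ge2m+k$.

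\subsection{The Action of a Layer on the Samples}

Let $V_l\in\R^{n\times m}$ collect the outputs of the $l$-th hidden layer on the samples. Up to a rigid motion, $V_l$ is determined by the form $\|V_l\xi\|^2$. It will be enough to maintain a lower bound on this form.

\begin{definition}
A quadratic form $G$ is \emph{reached in $l$ layers} if the first $l$ hidden layers of some OrthDFN give $\|V_l\xi\|^2\ge G(\xi)$. A \emph{move} from $G$ to $G'$ is a matrix $U$ with $m$ columns and at most $m$ rows such that
\[
\|U\xi\|^2\le G(\xi),\qquad G'(\xi)\le G(\xi)-\|U\xi\|^2+\|\sigma(U)\xi\|^2 .
\]
\end{definition}

Since $\sigma$ is positively homogeneous, a move from $G$ to $G'$ yields a move from $sG$ to $sG'$ for every $s>0$.

\begin{lemma}\label{le:move}
The form $\|X\xi\|^2$ is reached in one layer. If $G$ is reached in $l$ layers, the following statements hold.
\begin{enumerate}
\item If $U\in\R^{r\times m}$, $r\le m+k$, and $\|U\xi\|^2\le G(\xi)$, then $U=WV_l+b1_m^\T$ for some vector $b$ and some $W$ with orthonormal rows.
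\item If there is a move from $G$ to $G'$, then $G'$ is reached in $l+1$ layers.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\dim X\cH<n$, some admissible $W_1$ is isometric on $X\cH$. A large bias makes all pre-activations positive, so that $\sigma$ acts as the identity. This proves the first claim.

For statement 1, let $\mathcal S=V_l\cH$. The rule $V_l\xi\mapsto U\xi$ defines a linear contraction on $\mathcal S$. Extend it by zero on $\mathcal S^\perp$ to a matrix $A$. As $\dim\mathcal S^\perp\ge r$, there is a matrix $B$ with rows in $\mathcal S^\perp$ and $BB^\T=I-AA^\T$. Then $W=A+B$ has orthonormal rows. The matrix $U-WV_l$ vanishes on $\cH$, so all its columns equal one vector $b$.

For statement 2, apply statement 1 to the move $U$ and complete $W$ to an orthogonal matrix by rows $W'$. Give these rows large biases. Then
\[
\|V_{l+1}\xi\|^2=\|\sigma(U)\xi\|^2+\|W'V_l\xi\|^2=\|\sigma(U)\xi\|^2+\|V_l\xi\|^2-\|U\xi\|^2\ge G'(\xi).\qedhere
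\]
\end{proof}

The move $U=0$ adds a layer without changing $G$, so every construction can be padded to any larger depth.

\begin{remark}\label{rem:maxmin}
After rotations by $45^\circ$ on both sides, the map $(u,v)\mapsto(\max\{u,v\},\min\{u,v\})$ becomes $(s,t)\mapsto(s,|t|)$; compare \cite{anil}. On bounded sets, a MaxMin network is therefore a network with $\alpha=-1$ of the same depth, whose weights have the same singular values. Conversely, the layers of Lemma~\ref{le:move} act nonlinearly on at most $m\le n/2$ coordinates. If $n$ is even, pair each of these with a linear coordinate, and keep the remaining pairs sorted by their biases. Thus our bounds on $E_L$ for $\alpha=-1$ hold for MaxMin networks.
\end{remark}

The next lemma exchanges a small part of the input signal for a positive definite reserve.

\begin{lemma}\label{le:seed}
Suppose $\max_{i,j}\|x_i-x_j\|=1$ and $0<\eps<1$. Put
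\[
\kappa=\frac{(1-\alpha)^2}{2(1+\alpha^2)}\in(0,1],\qquad \eta=\frac{\kappa^2\Delta^2\eps}{m^3}.
\]
Then $(1-\eps)\|X\xi\|^2+\eta\|\xi\|^2$ is reached in $m+2$ layers.
\end{lemma}

\begin{proof}
From $(1-\alpha)U_+=\sigma(U)-\alpha U$ we get $\frac12(\|U\xi\|^2+\|\sigma(U)\xi\|^2)\ge\kappa\|U_+\xi\|^2$. Hence, in a sum of nonnegative forms, the move $\sqrt{s/2}\,U$ replaces a summand $s\|U\xi\|^2$ by $\kappa s\|U_+\xi\|^2$.

For each $j$, let $U_j$ have rows indexed by $i\ne j$ and entries
\[
(U_j)_{ir}=\ip{x_r-x_j}{x_i-x_j}/\|x_i-x_j\| .
\]
Then $\eps\|X\xi\|^2\ge\eps m^{-2}\sum_j\|U_j\xi\|^2$. In $m$ moves this sum is replaced by
\[
\kappa\eps m^{-2}\sum_j\|(U_j)_+\xi\|^2\ge\kappa\eps m^{-3}\|B\xi\|^2,
\qquad B_{jr}=\Delta-\sum_{i\ne j}\big((U_j)_{ir}\big)_+ .
\]
We have $B_{jj}=\Delta$, and $B_{jr}\le\Delta-\|x_r-x_j\|\le0$ for $r\ne j$. So $B_+=\Delta I$, and one more move gives $\eta\|\xi\|^2$.
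\end{proof}

All later layers use the following move. Its last term vanishes exactly when $\alpha=-1$, which accounts for the two different exponents.

\begin{lemma}\label{le:round}
Let $T\in\R^{m\times m}$ have nonnegative entries and zero diagonal, let $\theta>0$, and suppose that
\begin{equation}\label{eq:afford}
G(\xi)\ge\frac{\|T\xi\|^2}{2(1-\alpha)^2\theta^2}+2\theta^2\|\xi\|^2 .
\end{equation}
Then $U=\dfrac{T}{2(1-\alpha)\theta}-\theta I$ is a move from $G$ to $G(\xi)+\xi^\T T\xi-(1-\alpha^2)\theta^2\|\xi\|^2$. If $T$ vanishes on tight pairs, no row of $U$ takes strictly opposite signs on a tight pair.
\end{lemma}

\begin{proof}
The right side of \eqref{eq:afford} is at least $\|U\xi\|^2$. The off-diagonal entries of $U$ are nonnegative, so $\sigma(U)=T/(2(1-\alpha)\theta)-\alpha\theta I$. Expanding $\|\sigma(U)\xi\|^2-\|U\xi\|^2$ gives the stated form. Finally, row $j$ of $U$ is negative only at $j$, and under the last assumption it is zero at every sample tight with $j$.
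\end{proof}

\subsection{The Layerwise Construction}

Let the data be $1$-Lipschitz, and let $M\in\R^{m\times m}$, not necessarily symmetric, satisfy
\begin{equation}\label{eq:M}
|M_{ij}|\le R_{ij}\quad\text{for all } i,j .
\end{equation}
For $t\in[0,1]$ and $\eta\in(0,1]$, define
\[
T_t=tR+t(1-t)M,\qquad G_t(\xi)=\|X\xi\|^2+\xi^\T T_t\xi+\eta\|\xi\|^2,\qquad \omega(t)=t(1-t)+\eta/4 .
\]
By \eqref{eq:R}, this path joins $\|X\xi\|^2+\eta\|\xi\|^2$ to $\|Y\xi\|^2+\eta\|\xi\|^2$. For $t<t'$, the increment
\begin{equation}\label{eq:incr}
T_{t'}-T_t=(t'-t)\big(R+(1-t-t')M\big)
\end{equation}
is entrywise nonnegative and vanishes on the diagonal and on tight pairs. Algorithm~\ref{alg} follows the path with the moves of Lemma~\ref{le:round}. The role of $M$ is to enlarge $G_t$ in the directions that \eqref{eq:afford} requires.

\begin{algorithm}[htbp]
\caption{Construction of an OrthDFN with outputs $(1-\eps)Y$}\label{alg}
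\begin{algorithmic}[1]
\REQUIRE $1$-Lipschitz data of input diameter one; $\eps\in(0,1)$; $M$ satisfying \eqref{eq:M}; $h,\theta>0$.
\STATE build the layers of Lemma~\ref{le:seed}, which reach $(1-\eps)G_0$, and set $t=0$;
\WHILE{$t<1$}
\STATE set $t'=\min\{1,\ t+h\sqrt{\omega(t)}\}$;
\STATE append the layer of the move $\sqrt{1-\eps}\,U$, with $U$ from Lemma~\ref{le:round} for $T=T_{t'}-T_t$;
\STATE set $t=t'$;
\ENDWHILE
\STATE append the output layer given by Lemma~\ref{le:move}(1) for $(1-\eps)Y$.
\end{algorithmic}
\end{algorithm}

For arbitrary labels, the algorithm is applied to the solution of \eqref{eq:convex}. Each layer is computed by the matrix factorizations in the proof of Lemma~\ref{le:move}.

\section{Convergence Analysis}\label{sec:conv}

\subsection{Well-definedness of Algorithm~\ref{alg}}

Put
\[
H(\xi)=\|X\xi\|^2+\|Y\xi\|^2+\xi^\T M\xi+\eta\|\xi\|^2,\qquad D(\xi)=\big(\|R\xi\|+\|M\xi\|\big)^2 .
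\]
By \eqref{eq:R}, $G_t(\xi)=(1-t)\|X\xi\|^2+t\|Y\xi\|^2+t(1-t)\xi^\T M\xi+\eta\|\xi\|^2$. Since $t(1-t)\le\min\{t,1-t,1/4\}$,
\begin{equation}\label{eq:Gt}
G_t(\xi)\ge t(1-t)H(\xi)+\tfrac34\eta\|\xi\|^2 .
\end{equation}

\begin{lemma}\label{le:path}
Assume \eqref{eq:M}, and suppose that $\eta,\gamma\in(0,1]$ satisfy
\begin{equation}\label{eq:gamma}
H(\xi)\ge\gamma D(\xi),\qquad \|\xi\|^2\ge\gamma D(\xi).
\end{equation}
Choose
\[
h=\begin{cases}(1-\alpha)^2\eta\gamma/8,&\alpha>-1,\\ \sqrt{\eta\gamma}/2,&\alpha=-1,\end{cases}
\qquad \theta^2=\frac{h^2}{2(1-\alpha)^2\gamma}.
\]
Then the loop of Algorithm~\ref{alg} runs $K\le6/h$ times, and its matrices $U$ form a sequence of moves from $G_0$ to $\|Y\xi\|^2$.
\end{lemma}

\begin{proof}
In both cases $h\le\sqrt\eta/2\le\sqrt{\omega(t)}$, so a step from $t$ has length at most $\omega(t)$. As $|\omega'|\le1$, we have $\omega\le2\omega(t)$ along that step. Every step but the last therefore contributes at least $h/\sqrt2$ to $\int_0^1\omega^{-1/2}\,dt\le\pi$. Hence $K\le1+\sqrt2\pi/h\le6/h$. It follows that
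\begin{equation}\label{eq:budget}
\big(2+(1-\alpha^2)K\big)\theta^2\le\eta/2 .
\end{equation}
Indeed, the left side is at most $8\theta^2/h=\eta/2$ when $\alpha>-1$, and it equals $\eta/16$ when $\alpha=-1$.

Suppose that $s<K$ steps have produced the form $G_t(\xi)-s(1-\alpha^2)\theta^2\|\xi\|^2$. By \eqref{eq:Gt} and \eqref{eq:gamma}, we have $G_t(\xi)\ge\gamma\omega(t)D(\xi)+\frac12\eta\|\xi\|^2$. By \eqref{eq:budget}, the current form is then at least
\[
\gamma\omega(t)D(\xi)+2\theta^2\|\xi\|^2 .
\]
By \eqref{eq:incr}, the next increment satisfies $\|T\xi\|^2\le h^2\omega(t)D(\xi)$. The choice of $\theta$ gives \eqref{eq:afford}, and Lemma~\ref{le:round} completes the induction step. The final form is $\|Y\xi\|^2+(\eta-K(1-\alpha^2)\theta^2)\|\xi\|^2\ge\|Y\xi\|^2$.
\end{proof}

\subsection{Rates for Arbitrary Data}

With $M=0$, the reserve guarantees \eqref{eq:gamma} only for $\gamma$ of order $\eta$. We now show that $\gamma$ of order $\sqrt\eta$ can always be achieved.

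\begin{theorem}\label{th:upper}
Let the inputs be distinct and let $n\ge2m+k$.
\begin{enumerate}
\item If the data are $1$-Lipschitz, $0<\eps<1$ and $L\ge C_\alpha\big(m^4\Delta^{-2}/\eps\big)^{1/\beta}$, then some OrthDFN of depth $L$ and hidden width $n$ satisfies $F(x_i)=(1-\eps)y_i$ for all $i$.
\item For arbitrary labels and all $L\ge2$,
\[
0\le E_L-E_\infty\le C_\alpha\, s_Y^2\, m^4\Delta^{-2}L^{-\beta}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Translations and a common rescaling of the data can be absorbed in the biases. We may therefore assume that $x_1=0$, $y_1=0$ and that the input diameter is one. Then $\|x_i\|,\|y_i\|\le1$ and $|\varphi_i|\le1/2$. Let $\eta\le m^{-3}$ be as in Lemma~\ref{le:seed}, and set
\[
\mu=\sqrt{\eta/m},\qquad \Phi=\diag(\varphi),\qquad M=\mu\Phi R .
\]
Condition \eqref{eq:M} holds, and $D(\xi)\le4\|R\xi\|^2$. By \eqref{eq:R},
\[
\xi^\T M\xi=\mu(\varphi^\T\xi)^2-\mu\ip{X\Phi\xi}{X\xi}+\mu\ip{Y\Phi\xi}{Y\xi}.
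\]
Since $\|X\Phi\xi\|\le\frac12\sqrt m\,\|\xi\|$, we have
\[
\mu|\ip{X\Phi\xi}{X\xi}|\le\tfrac12\|X\xi\|^2+\tfrac18\eta\|\xi\|^2 ,
\]
and the same holds for $Y$. Also, \eqref{eq:R} gives $\|R\xi\|^2\le3m\big((\varphi^\T\xi)^2+\|X\xi\|^2+\|Y\xi\|^2\big)$. Therefore
\[
H(\xi)\ge\tfrac12\|X\xi\|^2+\tfrac12\|Y\xi\|^2+\mu(\varphi^\T\xi)^2\ge\frac{\mu}{6m}\|R\xi\|^2\ge\frac{\mu}{24m}D(\xi).
\]
Take $\gamma=\mu/(24m)$. As $0\le R_{ij}\le1/2$, we have $D(\xi)\le m^2\|\xi\|^2$, and $\gamma\le m^{-2}$. Thus \eqref{eq:gamma} holds, with
\[
\eta\gamma=\frac1{24}\Big(\frac\eta m\Big)^{3/2}=\frac{\kappa^3}{24}\Big(\frac{\Delta^2\eps}{m^4}\Big)^{3/2}.
\]
By Lemmas~\ref{le:move}, \ref{le:seed} and \ref{le:path}, the form $(1-\eps)\|Y\xi\|^2\ge\|(1-\eps)Y\xi\|^2$ is reached in $m+2+K$ layers. Here $K\le C_\alpha(\eta\gamma)^{-1}$ if $\alpha>-1$, and $K\le12(\eta\gamma)^{-1/2}$ if $\alpha=-1$. Lemma~\ref{le:move}(1) supplies the output layer, which proves statement 1.

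For statement 2, apply statement 1 to the solution of \eqref{eq:convex} with $\eps=C_\alpha m^4\Delta^{-2}L^{-\beta}$ and use \eqref{eq:reduce}. If this $\eps$ is at least one, use \eqref{eq:reduce} with $\eps=1$ instead: Lemma~\ref{le:move} gives zero outputs at every depth $L\ge2$.
\end{proof}

The sign property in Lemma~\ref{le:round} extends the construction from the samples to the simplices between them.

\begin{corollary}\label{cor:uniform}
Let $f$ be a continuous map from a finitely triangulated convex polytope $\Omega\subset\R^d$ to $\R^k$ that preserves distances on each simplex. For $0<\eps<1$, the map $(1-\eps)f$ is computed exactly on $\Omega$ by an OrthDFN of depth $O(\eps^{-1/\beta})$. The widths may vary between layers, and both their maximum and the implied constant are independent of $\eps$.
\end{corollary}

\begin{proof}
The map $f$ is affine on each simplex, and it is $1$-Lipschitz because $\Omega$ is convex. Take the vertices as samples, normalized as above. Any two vertices of a simplex are tight. Let $\psi:\Omega\to\R^m$ give the barycentric coordinates.

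A continuous piecewise affine function on a convex polytope is a maximum of minima of finitely many affine functions \cite{ovch}. Hence $\psi$ is a ReLU network. Bounded signals pass through $\sigma$ under large biases, and $(1-\alpha)u_+=\sigma(u)-\alpha u$, so $\psi$ is also a $\sigma$-network. By homogeneity, for some $c>0$ a network with all $\|W_l\|_2\le1$ maps $\sqrt\eps\,x$ to $\sqrt\eps\,c\,\psi(x)$, and only its biases depend on $\eps$.

Split $x$ isometrically into $(\sqrt{1-\eps}\,x,\sqrt\eps\,x)$ and run this network on the second part. Make each weight $W$ an isometry by appending the rows $(I-W^\T W)^{1/2}$, and carry all unused coordinates along with large biases. End with a coordinate projection and padding by zeros to a width of at least $2m+k$. In a number of layers independent of $\eps$, this produces the state
\[
\big(\sqrt{1-\eps}\,x,\ \sqrt\eps\,c\,\psi(x),\ 0\big)+\text{constant},
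\]
which is affine on each simplex.

Use this state in place of Lemma~\ref{le:seed}, with $\eta=\min\{c^2,m^{-3}\}\eps$, and continue as in Theorem~\ref{th:upper}. By Lemma~\ref{le:round}, no later neuron takes strictly opposite signs at two vertices of a simplex. By induction, every later state is affine on each simplex. The output agrees with $(1-\eps)f$ at the vertices, hence on $\Omega$.
\end{proof}

\subsection{Rates for One-Dimensional Inputs or Outputs}

\begin{theorem}\label{th:regular}
Let the inputs be distinct and let $n\ge2m+k$. Suppose that $\min\{d,k\}=1$, or that the inputs are affinely independent. Then there are $C,c>0$, depending on the data and on $\alpha$, such that for all $L\ge2$,
\[
E_L-E_\infty\le\begin{cases}C/L,&\alpha>-1,\\ Ce^{-cL},&\alpha=-1.\end{cases}
\]
\end{theorem}

\begin{proof}
By Section~\ref{sec:reform}, we may assume that the data are $1$-Lipschitz. Since $\eta$ in Lemma~\ref{le:seed} is proportional to $\eps$, it suffices to pass from $G_0$ to $\|Y\xi\|^2$ in $O(1/\eta)$ moves if $\alpha>-1$, and in $O(\log(2/\eta))$ moves if $\alpha=-1$.

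\emph{Step 1: a sufficient condition.} Suppose that some $M$ satisfies \eqref{eq:M} and
\begin{equation}\label{eq:reg}
\|X\xi\|^2+\|Y\xi\|^2+\xi^\T M\xi\ge c_0\|\xi\|^2,\qquad c_0\in(0,1].
\end{equation}
Then \eqref{eq:gamma} holds with $\gamma$ independent of $\eta$, and Lemma~\ref{le:path} settles the case $\alpha>-1$.

For $\alpha=-1$, note that \eqref{eq:Gt} gives $G_t(\xi)\ge c_0\omega(t)\|\xi\|^2$. Use the steps $t'=\min\{1,t+h\omega(t)\}$ with $\theta^2=h\omega(t)$. The right side of \eqref{eq:afford} is at most $Ch\omega(t)\|\xi\|^2$. So Lemma~\ref{le:round} gives a move from $G_t$ to $G_{t'}$ for a small $h\le1$ independent of $\eta$. As in Lemma~\ref{le:path}, the number of steps is at most $1+\frac2h\int_0^1\omega^{-1}dt=O(\log(2/\eta))$.

For affinely independent inputs, \eqref{eq:reg} holds with $M=0$. From now on, $\min\{d,k\}=1$.

\emph{Step 2: nodes.} Call a sample $i$ \emph{interior} if $x_i=\nu x_r+(1-\nu)x_s$ for some tight pair $r,s$ and some $\nu\in(0,1)$, and call it a \emph{node} otherwise. In the first case, equality in the triangle inequality forces $y_i=\nu y_r+(1-\nu)y_s$. Since $R_{rs}=0$, expanding the squares gives
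\begin{equation}\label{eq:affine}
R_{ij}=\nu R_{rj}+(1-\nu)R_{sj}\quad\text{for all }j .
\end{equation}
For an interior $i$, choose the pair $r,s$ with the longest segment. We claim that $r$ and $s$ are nodes. Suppose that $r$ is interior to a tight pair $r',s'$. Then \eqref{eq:affine}, applied to $r$, and $R_{rs}=0$ give $R_{r's}=R_{s's}=0$. The inputs of $r',s',s$ are thus congruent to their labels, and so they are collinear because $\min\{d,k\}=1$. The two extreme ones form a longer tight segment around $x_i$, a contradiction.

\emph{Step 3: the nodes satisfy \eqref{eq:reg}.} We find real vectors $\chi,\zeta$, indexed by the nodes, such that
\[
(\chi_i-\chi_j)(\zeta_i-\zeta_j)=\|x_i-x_j\|\quad\text{for all tight pairs of nodes.}
\]
If $d=1$, tight nodes are consecutive on the line. Take $\zeta_i=x_i$, and let $\chi_i$ be the rank of $x_i$ among the nodes.

If $k=1$, a node $j$ cannot have tight partners $r,s$ with $y_r<y_j<y_s$. Otherwise
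\[
\|x_r-x_s\|\ge y_s-y_r=\|x_r-x_j\|+\|x_j-x_s\|,
\]
which would make $j$ interior. Take $\zeta_i=y_i$, and let $\chi_i$ be $1$ if $i$ has a tight partner with a smaller label and $0$ otherwise.

In both cases put
\[
M_{ij}=\mu\big[(\chi_i-\chi_j)(\zeta_i-\zeta_j)-\|x_i-x_j\|\big].
\]
This vanishes wherever $R_{ij}=0$, so \eqref{eq:M} holds for small $\mu>0$. By Schoenberg's theorem \cite{schoenberg}, distinct Euclidean points satisfy $\sum_{i,j}\xi_i\xi_j\|x_i-x_j\|<0$ for every nonzero $\xi$ with zero sum. Hence, for some $c_1>0$, the left side of \eqref{eq:reg} for the nodes is at least
\[
(\zeta^\T\xi)^2-2\mu(\chi^\T\xi)(\zeta^\T\xi)+\mu c_1\|\xi\|^2\ge\big(\mu c_1-\mu^2\|\chi\|^2\big)\|\xi\|^2 .
\]
The coefficient is positive for small $\mu$.

\emph{Step 4: return to all samples.} Let $X',Y'$ be the data at the nodes. By Step 2, $X=X'\Psi$ and $Y=Y'\Psi$, where each column of $\Psi$ is a probability vector supported on one node or on a tight pair of nodes. The matrix $\Psi$ preserves zero sums, and $\|\Psi\xi\|^2\le m\|\xi\|^2$. So
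\[
G_0(\xi)\ge\|X'\Psi\xi\|^2+(\eta/m)\|\Psi\xi\|^2 .
\]
Apply Step 1 to the nodes, with $\eta/m$ in place of $\eta$. By the sign property in Lemma~\ref{le:round}, each of its moves satisfies $\sigma(U\Psi)=\sigma(U)\Psi$. The matrices $U\Psi$ are therefore moves on the full data, and they lead from $G_0$ to $\|Y'\Psi\xi\|^2=\|Y\xi\|^2$.
\end{proof}

\section{Sharpness of the Rates}\label{sec:sharp}

Call a network \eqref{eq:net} \emph{contractive} if $\|W_l\|_2\le1$ for all $l$. Its widths are arbitrary. We also consider \emph{general activations}, meaning that each neuron applies its own $1$-Lipschitz function $\R\to\R$. In this section $C$ and $c$ are positive constants that depend at most on $\alpha$.

\subsection{A Data Set of Fifteen Samples}

Define the vectors
\begin{gather*}
p_0=q_0=(0,0),\quad p_1=q_1=(1,0),\quad p_2=q_2=(0,1),\quad p_3=q_3=(-1,-1),\\
p_4=(3,-1),\qquad q_4=(-3,-4).
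\end{gather*}
With $a=(0,0,0,1,1)$ and $a'=(0,0,0,1,4)$, the matrix $S_{rs}=\ip{p_r}{q_s}+a_r+a'_s$, $0\le r,s\le4$, is
\[
S=\begin{pmatrix}
0&0&0&1&4\\
0&1&0&0&1\\
0&0&1&0&0\\
1&0&0&4&12\\
1&4&0&0&0
\end{pmatrix}.
\]
Each of the fifteen zeros $S_{rs}=0$ gives one sample, named $rs$:
\begin{equation}\label{eq:data}
x_{rs}=p_r-q_s,\qquad y_{rs}=p_r+q_s .
\end{equation}
For two samples,
\[
\|x_{rs}-x_{r's'}\|^2-\|y_{rs}-y_{r's'}\|^2=-4\ip{p_r-p_{r'}}{q_s-q_{s'}}=4(S_{rs'}+S_{r's})\ge0 .
\]
The data are thus $1$-Lipschitz. The inputs are distinct, since equal inputs would have equal labels and hence equal $p$ and $q$. Samples lying in a common zero submatrix of $S$, in particular in one row or one column, are pairwise tight. Note also that $\|x_{10}-x_{01}\|=2$ while $y_{10}=y_{01}$, and that each of $00$, $02$, $20$ is tight with both $10$ and $01$.

Fix a contractive network. A \emph{state} $z=(z_{rs})$ is the family of its pre-activations, or of its activations, at some layer. Each affine map and each activation can only decrease the squared distance of a pair. We call this decrease the \emph{loss} on that pair. Let
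\[
\delta=\sum_{\{i,j\}\text{ tight}}\big(\|x_i-x_j\|^2-\|F(x_i)-F(x_j)\|^2\big)
\]
be the total loss on tight pairs. Define three linear expressions:
\begin{align*}
\rho(z)&=z_{01}-z_{00}+z_{12}+z_{13}-2z_{10},\\
\rho'(z)&=z_{10}-z_{00}+z_{21}+z_{31}-2z_{01},\\
\lambda(z)&=z_{44}+4z_{00}+z_{02}+3z_{20}-3z_{10}-z_{01}-z_{13}-3z_{23}-z_{32}.
\end{align*}

\begin{lemma}\label{le:defect}
Suppose $\delta\le1$. Every state satisfies the following relations up to errors of norm at most $C\delta^{1/2}$:
\begin{align}
&\begin{aligned}
z_{21}&\approx z_{20}+z_{01}-z_{00},&\qquad z_{12}&\approx z_{10}+z_{02}-z_{00},\\
z_{23}&\approx z_{20}+z_{13}-z_{10},& z_{32}&\approx z_{02}+z_{31}-z_{01},
\end{aligned}\label{eq:rel1}\\
&\begin{aligned}
z_{43}&\approx z_{42}+z_{13}-z_{12},&\quad z_{44}&\approx z_{43}+z_{24}-z_{23},\\
z_{24}&\approx z_{21}+4z_{23}-4z_{20},& z_{42}&\approx z_{32}+4z_{12}-4z_{02}.
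\end{aligned}\label{eq:rel2}
\end{align}
Moreover,
\begin{equation}\label{eq:defect}
\|\lambda(z)\|\le C\delta^{1/2},\qquad \|\rho(z)\|+\|\rho'(z)\|\le C\delta^{1/4}.
\end{equation}
\end{lemma}

\begin{proof}
Every state has diameter at most $C$, and its squared distances on tight pairs are within $\delta$ of those of the inputs. Each listed relation is given by a vector $\xi\in\cH$ supported on a zero submatrix of $S$, with $X\xi=0$. For the last two, this uses $q_4=q_1+4q_3$ and $p_4=p_3+4p_1$. Hence
\[
\Big\|\sum_i\xi_iz_i\Big\|^2=-\frac12\sum_{i,j}\xi_i\xi_j\|z_i-z_j\|^2\le\|X\xi\|^2+C\delta=C\delta .
\]
Combining the relations gives
\[
z_{24}-z_{23}\approx z_{01}-z_{00}+3z_{23}-3z_{20},\qquad
z_{43}\approx3z_{10}-3z_{00}-z_{02}+z_{32}+z_{13}.
\]
Their sum, with the relation for $z_{44}$, yields $\lambda(z)\approx0$.

Next, $\rho(z)=g_1+g_2+g_3$, where
\[
g_1=z_{01}-z_{00}\approx z_{21}-z_{20},\quad
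g_2=z_{12}-z_{10}\approx z_{02}-z_{00},\quad
g_3=z_{13}-z_{10}\approx z_{23}-z_{20}.
\]
For any $s,t\in\{1,2,3\}$, one of the rows $r=0,1,2$ contains the samples $r0$, $rs$ and $rt$. Polarization in that row gives $\ip{z_{rs}-z_{r0}}{z_{rt}-z_{r0}}=\ip{q_s}{q_t}+O(\delta)$. So $\ip{g_s}{g_t}=\ip{q_s}{q_t}+O(\delta^{1/2})$, and
\[
\|\rho(z)\|^2\le\|q_1+q_2+q_3\|^2+C\delta^{1/2}=C\delta^{1/2}.
\]
The same argument with rows and columns exchanged bounds $\rho'(z)$.
\end{proof}

\subsection{Lower Bounds on the Depth}

The labels require the samples $10$ and $01$ to be brought together. When $\delta$ is small, each layer can do only a small part of this.

\begin{lemma}\label{le:speed}
Let a contractive network of depth $L$ satisfy $\|F(x_{10})-F(x_{01})\|\le1$.
\begin{enumerate}
\item If its activation is $\sigma$, then $\delta\ge cL^{-\beta}$.
\item For general activations, $\delta\ge cL^{-4}$.
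\item If its activation is $\sigma$ with $\alpha>-1$, and only the samples $00,10,01$ are counted in $\delta$, then $\delta\ge cL^{-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\delta\le1$. The losses on the pair $\{10,01\}$ add up to at least $3$. The loss caused by an affine map is a squared seminorm of the difference vector, since $I-W^\T W$ is positive semidefinite. By the triangle inequality through $00$, all affine maps together contribute at most $2\delta$.

Let $\ell_l$ be the loss on $\{10,01\}$ caused by the $l$-th activation, and let $\delta_l$ be its total loss on tight pairs. Then
\begin{equation}\label{eq:total}
3\le2\delta+\sum_l\ell_l,\qquad\sum_l\delta_l\le\delta .
\end{equation}
Both $\ell_l$ and $\delta_l$ are sums of nonnegative contributions from single neurons. Fix one neuron. Denote its pre-activations by $u=(u_i)$, its loss on $\{10,01\}$ by $\ell$, and its total loss on tight pairs by $\tau^2$.

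For the activation $\sigma$, put $P=u_+$ and $N=(-u)_+$. Then $u=P-N$ and $\sigma(u)=P-\alpha N$. The loss of the neuron on a pair $\{i,j\}$ is
\begin{equation}\label{eq:loss}
(1-\alpha^2)(N_i-N_j)^2+2(1-\alpha)(P_iN_j+P_jN_i).
\end{equation}
Both $P$ and $N$ are fixed linear combinations of $u$ and $\sigma(u)$. When collected over all neurons of the layer, they therefore obey \eqref{eq:defect}.

\emph{Statement 1 for $\alpha>-1$.} Apply \eqref{eq:loss} to the tight pairs $\{00,10\}$ and $\{00,01\}$. This gives
\begin{equation}\label{eq:N}
|N_{10}-N_{01}|\le C\tau,\qquad P_{00}N_{10}+P_{00}N_{01}\le C\tau^2 .
\end{equation}
Suppose $P_{10}N_{01}>0$. Then $N_{10}=P_{01}=0$, so $N_{01}\le C\tau$. Since $P\ge0$, the definition of $\rho'$ gives $P_{10}\le|\rho'(P)|+P_{00}$. Hence
\[
P_{10}N_{01}\le C\tau|\rho'(P)|+C\tau^2 .
\]
In the same way, $P_{01}N_{10}\le C\tau|\rho(P)|+C\tau^2$. Insert these bounds in \eqref{eq:loss} and sum over the neurons. The Cauchy--Schwarz inequality and \eqref{eq:defect} give $\ell_l\le C\delta_l+C\delta^{1/4}\delta_l^{1/2}$. By \eqref{eq:total},
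\[
3\le C\delta+C\delta^{1/4}(L\delta)^{1/2},
\]
and so $\delta\ge cL^{-2/3}$.

\emph{Statement 1 for $\alpha=-1$.} We claim that
\begin{equation}\label{eq:fold}
\ell\le C\tau^2+C\big(|\lambda(P)|+|\lambda(N)|\big)\big(|\rho(P)|+|\rho(N)|+|\rho'(P)|+|\rho'(N)|\big).
\end{equation}
The claim is unchanged if $u$ is replaced by $-u$, and it is trivial if $\ell=0$. So assume $P_{10},N_{01}>0$. Then $P_{01}=N_{10}=0$ and $\ell=4P_{10}N_{01}$. We may also assume $P_{10}N_{01}>16\tau^2$.

For $i\in\{00,02,20\}$, \eqref{eq:loss} gives $P_iN_{01}\le\tau^2$ and $N_iP_{10}\le\tau^2$. Thus
\[
P_i\le P_{10}/16,\qquad N_i\le N_{01}/16,\qquad i\in\{00,02,20\}.
\]
The definitions of $\rho'$ and $\rho$ now imply
\[
P_{10}\le2|\rho'(P)|,\qquad N_{01}\le2|\rho(N)| .
\]
At the sample $44$, at least one of $P$ and $N$ vanishes. If $P_{44}=0$, then
\[
3P_{10}\le|\lambda(P)|+4P_{00}+P_{02}+3P_{20}\le|\lambda(P)|+\tfrac12P_{10}.
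\]
If $N_{44}=0$, then likewise $N_{01}\le|\lambda(N)|+\frac12N_{01}$. In either case, \eqref{eq:fold} follows.

Summing over the neurons and using \eqref{eq:defect} gives $\ell_l\le C\delta_l+C\delta^{1/2}\delta^{1/4}$. By \eqref{eq:total}, $3\le C\delta+CL\delta^{3/4}$, and so $\delta\ge cL^{-4/3}$.

\emph{Statement 2.} We use only the eleven samples $rs$ with $r,s\le3$, and put $w_{rs}=(p_r,q_s)\in\R^4$. Let $v$ be the output of the neuron, and put $A=u+v$ and $B=u-v$. Its loss on $\{i,j\}$ is $(A_i-A_j)(B_i-B_j)$.

Let $\osc(A)=\max_{i,j}|A_i-A_j|$. Let $\dft(A)$ be the sum of $|\rho(A)|$, $|\rho'(A)|$ and the absolute errors of $A$ in the four relations \eqref{eq:rel1}. These six expressions vanish for affine functions of $w$. Together with the values at $00,10,20,01,02$, they determine the other six values. So the affine function of $w$ that agrees with $A$ at those five samples is within $C\dft(A)$ of $A$. Its linear part has norm at most $C\osc(A)$. The same holds for $B$.

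Let $Q$ be the product of the two linear parts, a quadratic form of rank at most two on $\R^4$. The loss on any pair $\{i,j\}$ differs from $Q(w_i-w_j)$ by at most $Ce$, where
\[
e=\dft(A)\osc(B)+\dft(B)\osc(A).
\]
We claim that a quadratic form vanishing on all tight differences is a multiple of $\ip pq$. The triples $00,10,20$ and $00,01,02$ force it to have the form $p^\T\Gamma q$. The pairs $\{00,12\}$ and $\{00,21\}$ make $\Gamma$ diagonal, and the pair $\{13,20\}$ makes its diagonal entries equal.

Consequently, $Q$ is within $C(\tau^2+e)$ of a multiple of $\ip pq$. The form $\ip pq$ is nonsingular and $Q$ is singular, so that multiple has norm at most $C(\tau^2+e)$. It follows that $\ell\le C(\tau^2+e)$. Summed over the neurons of a layer, $\osc^2$ is at most $C$, and $\dft^2$ is at most $C\delta^{1/2}$ by Lemma~\ref{le:defect}. Thus $\ell_l\le C\delta_l+C\delta^{1/4}$, and \eqref{eq:total} gives $\delta\ge cL^{-4}$.

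\emph{Statement 3.} The proofs of \eqref{eq:total} and \eqref{eq:N} use only the three samples. Since $\sigma(u)-u=(1-\alpha)N$,
\[
\ell\le2(1-\alpha)|u_{10}-u_{01}|\,|N_{10}-N_{01}|\le C|u_{10}-u_{01}|\,\tau .
\]
Hence $\ell_l\le C\delta_l^{1/2}$ and $3\le2\delta+C(L\delta)^{1/2}$, which gives $\delta\ge c/L$.
\end{proof}

\begin{theorem}\label{th:lower}
Let $d,k\ge2$. There are fifteen distinct inputs $x_i\in\R^d$, $1$-Lipschitz labels $y_i\in\R^k$ and nonnegative labels $\tilde y_i\in\R^k$ with the following property. Every contractive network of depth $L$ with activation $\sigma$, of any widths, satisfies
\begin{equation}\label{eq:lower}
\max_i\|F(x_i)-y_i\|\ge cL^{-\beta},\qquad
\frac1m\sum_i\|F(x_i)-\tilde y_i\|^2\ge E_\infty+cL^{-\beta},
\end{equation}
where $E_\infty$ is the value of \eqref{eq:convex} for the labels $\tilde y_i$. For general activations, the same data satisfy \eqref{eq:lower} with $4$ in place of $\beta$.

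For any $d,k\ge1$ and $\alpha>-1$, there are three samples for which \eqref{eq:lower} holds with $1$ in place of $\beta$. All these bounds remain valid if an activation is also applied to the output.
\end{theorem}

\begin{proof}
Take the data \eqref{eq:data}, padded with zero coordinates. For the three samples take $00,10,01$, whose inputs and labels lie on the first coordinate axis. Let $\beta'$ be the exponent of the relevant statement of Lemma~\ref{le:speed}, and write $F_i=F(x_i)$.

If $\max_i\|F_i-y_i\|=\eps\le1/2$, then $\|F_{10}-F_{01}\|\le1$ and $\delta\le C\eps$. Lemma~\ref{le:speed} gives $\eps\ge cL^{-\beta'}$, which is the first bound.

For the second bound, define
\[
\tilde y_i=y_i+\sum_{j\text{ tight with }i}(y_i-y_j).
\]
Translating all $y_i$ and $\tilde y_i$ by one vector, we may assume $\tilde y_i\ge0$. For any $(F_i)$ feasible in \eqref{eq:convex},
\begin{align*}
\sum_i\|F_i-\tilde y_i\|^2-\sum_i\|y_i-\tilde y_i\|^2
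&=\sum_i\|F_i-y_i\|^2+2\sum_{\{i,j\}\text{ tight}}\big(\|y_i-y_j\|^2-\ip{F_i-F_j}{y_i-y_j}\big)\\
&\ge\sum_i\|F_i-y_i\|^2+\delta .
\end{align*}
The right side is nonnegative, so $(y_i)$ solves \eqref{eq:convex} for the labels $\tilde y_i$. For a network, either $\|F_{10}-F_{01}\|>1$ and the sum on the right exceeds $1/2$, or Lemma~\ref{le:speed} gives $\delta\ge cL^{-\beta'}$.

Finally, a network with an output activation is a contractive network of depth $L+1$ with $W_{L+1}=I$, so only the constant changes.
\end{proof}

Theorems~\ref{th:upper}, \ref{th:regular} and \ref{th:lower}, with Remark~\ref{rem:maxmin}, establish Table~\ref{tab:rates}. Brehm's theorem \cite{brehm} states that a $1$-Lipschitz map from a finite subset of $\R^2$ to $\R^2$ extends to a piecewise isometry. Applied to \eqref{eq:data}, it shows that the exponents of Corollary~\ref{cor:uniform} are sharp in the plane. It also gives a piecewise affine $1$-Lipschitz map that no contractive MaxMin or $1$-Lipschitz spline network represents exactly.

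\section{Conclusion}\label{sec:concl}

For a fixed data set and hidden width at least $2m+k$, the optimal training error of OrthDFNs approaches the value of a convex program, and explicit networks attain the rates above. When $d,k\ge2$, the sharp worst-case exponents are $2/3$ for ReLU and leaky ReLU and $4/3$ for MaxMin. Sorting thus reduces the required depth to the order of its square root, and additional width improves neither exponent. When $\min\{d,k\}=1$, sorting reduces the worst-case depth from order $1/\eps$ to $O(\log(1/\eps))$.

Several questions remain. The factor $m^4\Delta^{-2}$ has not been optimized, and the upper bounds do not cover the narrower networks used in the experiments of \cite{wangxu}. The hard instance relies on special positions of the inputs, and we do not know the rate for generic inputs when $d,k\ge2$ and $m>d+1$. For freely chosen coordinatewise activations, our bounds place the worst-case exponent for $d,k\ge2$ between $4/3$ and $4$.

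\end{document}
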